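\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\topic}[1]{\medskip\noindent$\star$ \underline{\emph{#1}:}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Random duality bounds for phase retrieval, \emph{one column at a time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
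\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We give a short, self-contained proof of Stojnic's random duality lower bound on the real phase retrieval objective at fixed norm and overlap. The known proof rests on Gordon's min-max comparison theorem. Ours reveals the measurement matrix one column at a time. A plane rotation and the fundamental theorem of calculus show that each column multiplies the Laplace transform of a certain squared distance by at most $\sqrt{1+2\lambda}$. Multiplying these factors gives an explicit tail bound in every dimension, and the theorem follows. The same tail bound also yields the partially lifted bound, which previously needed a second comparison theorem, and both bounds for squared magnitudes.

\vspace*{0.2in}\noindent{\bf Index Terms: Phase retrieval; Random duality theory; Gaussian matrices; Rotation invariance}.

\section{Introduction}

Let $\bar{\x}\in\mR^n$ be a unit vector and let $A\in\mR^{m\times n}$ have independent standard normal entries. Real \emph{phase retrieval} (PR) asks for a solution $\x$ of
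\begin{equation}\label{eq:pr}
|A\x|=|A\bar{\x}|,
\end{equation}
where magnitudes are taken entrywise. The problem is \emph{uniquely solvable} if $\pm\bar{\x}$ are its only solutions. All limits below are taken in the proportional regime $n\to\infty$, $m/n\to\alpha\in(0,\infty)$.

Stojnic \cite{Sto25} studies (\ref{eq:pr}) through the smallest squared residual $\xi(c,x)$ among vectors with squared norm $c$ and overlap $x$ with $\bar{\x}$. His main theorem, \cite[Theorem 1]{Sto25}, is an instance of \emph{random duality theory} (RDT). It bounds $\xi(c,x)/n$ from below by the limiting value $\phi_0$ of an auxiliary problem, the random dual, and it deduces unique solvability from $\phi_0>0$. His Theorems 2--4 are lifted and squared-magnitude variants. We prove all four from one elementary inequality.

\subsection{Related prior work}

\topic{Gaussian comparison} The proof in \cite{Sto25} is an appeal to Gordon's theorem \cite{Gor85,Gor88}, so the work lies in that theorem. Its standard proof goes through Kahane's inequality \cite{Kah86}. One interpolates between two doubly indexed Gaussian processes, integrates by parts, and checks the signs of the mixed derivatives of a smoothed min-max. One then passes from finite nets to compact sets and removes an extra Gaussian that was added to match variances. See \cite{TOH14}, and \cite[Appendix B]{CM26} and \cite[Section 2.2]{MW26} for recent accounts. In PR the variables are unbounded, so they must also be truncated. This is the simplest earlier route known to us. For the lifted bound, \cite{Sto25} uses a further comparison, of exponential moments \cite{Sto16}.

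\topic{Images of the sphere} The closest result outside RDT is due to Montanari and Zhou \cite{MZ22}. They show that the limiting empirical laws of $A\bu$, $\|\bu\|=1$, lie within Wasserstein distance $1/\sqrt{\alpha}$ of the normal law, and they give a supervised version. Their KL--Wasserstein bound leads to an estimate of the same shape as our Lemma \ref{lem:tail}, with an unspecified constant. For convex cones, integral geometry gives sharp hitting thresholds without comparison theorems \cite{ALMT14}. The set to be hit here is a union of $2^m$ balls, which that theory does not cover.

\topic{Rotation arguments} Differentiating along $\g\cos\theta+\bb\sin\theta$ is the idea of the Maurey--Pisier proof of Gaussian concentration \cite{Pis86}. Bounding a supremum through the expected upward motion of a path is the idea of Rice's method \cite{AW09}. We borrow both. Lipschitz functions of $A\bu$ have also been controlled by increment bounds followed by chaining \cite{Sch89,PV15}. That approach loses a constant factor and so does not reach $\phi_0$. We have not found the induction over columns used below in the literature.

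\subsection{Our contributions}

\begin{itemize}
\item We prove a sharp inequality for one Gaussian column by one-variable calculus, and iterate it (Lemmas \ref{lem:one} and \ref{lem:hit}). This replaces the whole comparison argument. No second process, net, truncation or concentration inequality is needed.
\item We deduce the main theorem of \cite{Sto25}, with an exponentially small failure probability (Theorem \ref{thm:main}). The printed statement needs two corrections, an arbitrarily small slack in the lower bound and $c=1$ in the uniqueness claim. Section \ref{sec:main} shows that it is false without them.
\item We deduce the other three theorems of \cite{Sto25} from the same tail bound (Sections \ref{sec:lift} and \ref{sec:sq}). The main theorem does not depend on these sections.
\end{itemize}

\section{\emph{Real} phase retrieval}

Write $\|\cdot\|$ for the Euclidean norm, $t_+=\max(t,0)$, and $\zeta$ for a standard normal scalar. Fix $c>0$ and $0\le x\le\sqrt c$, and put $r=\sqrt{c-x^2}$ and $d=n-1$. The quantity to be bounded is
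\[
\xi=\xi(c,x)=\min\left\{\big\||A\bar{\x}|-|A\x|\big\|^2:\ \x^T\bar{\x}=x,\ \|\x\|^2=c\right\}.
\]

\subsection{Analysis of $\xi(c,x)$ via plane rotations}

\step{1}{Writing down the primal and the dual} By rotation invariance we take $\bar{\x}$ to be the first coordinate vector. Split $A=[\g^{(0)},B]$ with $B\in\mR^{m\times d}$, and set
\[
\ell(a,z)=(|a|-|z|)^2,\qquad L(\z)=\sum_{i=1}^m\ell(\g^{(0)}_i,\z_i).
\]
The \emph{random primal} is
\begin{equation}\label{eq:primal}
f_{rp}=\frac{\xi}{n}=\frac1n\min_{\|\bu\|=1}L(x\g^{(0)}+rB\bu).
\end{equation}
Let $\g^{(1)}\in\mR^m$ and $\h\in\mR^d$ be standard normal vectors, independent of each other and of $A$. Put
\[
\bv=x\g^{(0)}+r\g^{(1)},\qquad \phi(\bu,\z,\y)=L(\z)+\y^T(\bv-\z)+r\|\y\|\,\bu^T\h .
\]
The \emph{random dual} of \cite{Sto25} and its limiting value are
\[
f_{rd}=\frac1n\min_{\|\bu\|=1,\,\z}\ \sup_{\y\ne0}\phi(\bu,\z,\y),\qquad \phi_0=\lim_{n\to\infty}\mE f_{rd}.
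\]
The supremum equals $L(\z)$ if $\|\bv-\z\|+r\bu^T\h\le0$ and is infinite otherwise. Hence
\begin{equation}\label{eq:dual}
nf_{rd}=\min\{L(\z):\ \|\z-\bv\|\le r\|\h\|\}.
\end{equation}
Since $\sqrt L$ is the distance to the set $\{\z:|\z|=|\g^{(0)}|\}$, this minimum is $(\sqrt{L(\bv)}-r\|\h\|)_+^2$. Write
\[
(a,v)=(\g^{(0)}_1,\bv_1),\qquad \Delta=(|a|-|v|)^2,\qquad f_q=\mE\Delta .
\]
By the law of large numbers, $L(\bv)/n\to\alpha f_q$ and $\|\h\|^2/n\to1$ in mean. As $0\le f_{rd}\le L(\bv)/n$, we get
\begin{equation}\label{eq:phi0}
f_{rd}\to\phi_0=\big(\sqrt{\alpha f_q}-r\big)_+^2\quad\mbox{in probability and in mean.}
\end{equation}

\step{2}{Adding the columns one at a time} In least squares, each Gaussian regressor removes one degree of freedom from the residual. The next lemma says that a column achieves no more than this when the norm is replaced by any nonnegative $1$-Lipschitz function.

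\begin{lemma}\label{lem:one}
Let $D:\mR^m\to[0,\infty)$ be $1$-Lipschitz, let $\g,\bb\in\mR^m$ be independent standard normal vectors, and put $\g_\theta=\g\cos\theta+\bb\sin\theta$. For every $\lambda\ge0$,
\[
\mE\sup_{|\theta|<\pi/2}\exp\left(-\lambda\frac{D(\g_\theta)^2}{\cos^2\theta}\right)\le\sqrt{1+2\lambda}\ \mE e^{-\lambda D(\g)^2}.
\]
\end{lemma}

\begin{proof}
By mollifying $D$ and using Fatou's lemma, we may assume that $D$ is smooth. Put $t=\tan\theta$, $\g'_\theta=-\g\sin\theta+\bb\cos\theta$, and
\[
X_t=D(\g_\theta),\qquad Y_t=\nabla D(\g_\theta)^T\g'_\theta,\qquad H(t)=e^{-\lambda(1+t^2)X_t^2}.
\]
We must bound $\mE\sup_tH(t)$. Since $dX_t/dt=Y_t/(1+t^2)$, we have $H'(t)=-2\lambda X_t(Y_t+tX_t)H(t)$. The fundamental theorem of calculus gives
\[
\sup_{t\in\mR}H(t)\le H(0)+\int_0^\infty\Big[\big(H'(t)\big)_++\big(-H'(-t)\big)_+\Big]dt .
\]
The pair $(\g_\theta,\g'_\theta)$ is a rotation of $(\g,\bb)$. So for every $t$ the pair $(X_t,Y_t)$ has the law of $(X,Y)=(D(\g),\nabla D(\g)^T\bb)$. Taking expectations under the integral,
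\[
\mE\sup_tH(t)\le\mE\left[e^{-\lambda X^2}\left(1+\int_0^\infty2\lambda X\,(|Y|-tX)_+\,e^{-\lambda t^2X^2}dt\right)\right].
\]
Given $\g$, the variable $Y$ is centered normal with variance at most $1$. The integral vanishes if $X=0$, and otherwise we substitute $s=tX$. The right side is therefore at most $C\,\mE e^{-\lambda X^2}$, where
\[
C=1+\int_0^\infty2\lambda e^{-\lambda s^2}\,\mE(|\zeta|-s)_+\,ds .
\]
Finally $\mE(|\zeta|-s)_+=\sqrt{2/\pi}\,e^{-s^2/2}-s\,\mP(|\zeta|>s)$, and the first term is the density of $|\zeta|$. Thus
\[
C=1+2\lambda\,\mE e^{-\lambda\zeta^2}-\mE\big(1-e^{-\lambda\zeta^2}\big)=(1+2\lambda)\,\mE e^{-\lambda\zeta^2}=\sqrt{1+2\lambda}.\qedhere
\]
\end{proof}

For $D=\|\cdot\|$ the lemma is an equality, because $\min_t\|\g+t\bb\|^2$ is chi-squared with $m-1$ degrees of freedom.

\begin{lemma}\label{lem:hit}
Let $U\subseteq\mR^m$ be open and nonempty. Let $B\in\mR^{m\times d}$ and $\g\in\mR^m$ have independent standard normal entries. For every $\lambda\ge0$,
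\[
\mP\big(B\bu\in U\mbox{ for some unit vector }\bu\big)\le(1+2\lambda)^{d/2}\ \mE e^{-\lambda\dist(\g,U)^2}.
\]
\end{lemma}

\begin{proof}
Let $\bb_1,\dots,\bb_d$ be the columns of $B$. Define
\[
D_0(\bp)=\dist(\bp,U),\qquad D_k(\bp)=\inf_{|\theta|<\pi/2}\frac{D_{k-1}(\bp\cos\theta+\bb_k\sin\theta)}{\cos\theta}.
\]
By induction, $D_k$ is an infimum of nonnegative $1$-Lipschitz functions of $\bp$, so it is such a function itself. It depends only on $\bb_1,\dots,\bb_k$, and measurably so, since rational $\theta$ suffice. Lemma \ref{lem:one}, applied conditionally on $\bb_1,\dots,\bb_{k-1}$ for each $k$, gives
\[
\mE e^{-\lambda D_d(\g)^2}\le(1+2\lambda)^{d/2}\,\mE e^{-\lambda D_0(\g)^2}.
\]
The $d$ angles in the recursion are spherical coordinates on an open hemisphere, so
\[
D_d(\g)=\inf\left\{D_0(w_0\g+B\bw)/w_0:\ w_0>0,\ w_0^2+\|\bw\|^2=1\right\}.
\]
If $B\bu\in U$ with $\|\bu\|=1$, then $w_0\g+\sqrt{1-w_0^2}\,B\bu\in U$ for small $w_0>0$. On this event $e^{-\lambda D_d(\g)^2}=1$, which proves the claim.
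\end{proof}

\step{3}{Bounding the primal} We apply Lemma \ref{lem:hit} to a sublevel set of the objective. This brings in the scalar problem that \cite{Sto25} uses to evaluate the dual,
\begin{equation}\label{eq:W}
W_\kappa=\min_{z\in\mR}\big(\ell(a,z)+\kappa(z-v)^2\big),\qquad\kappa>0 .
\end{equation}
Let $W_{\kappa,i}$ be the same quantity computed from $(\g_i^{(0)},\bv_i)$. These are independent copies of $W_\kappa$. Taking $z=\pm a$ shows that $0\le W_\kappa\le\kappa\Delta$.

\begin{lemma}\label{lem:tail}
For all $\beta,\kappa>0$ and $\tau\in\mR$,
\begin{equation}\label{eq:tail}
\mP(\xi\le\tau)\le e^{\beta\tau}\,(1+2\beta\kappa r^2)^{d/2}\,\big(\mE e^{-\beta W_\kappa}\big)^m .
\end{equation}
Consequently $\mP(f_{rp}\le t)$ is exponentially small in $n$ for every $t<\Psi^*=\sup_{\beta,\kappa>0}\Psi(\beta,\kappa)$, where
\[
\Psi(\beta,\kappa)=-\frac{\alpha}{\beta}\log\mE e^{-\beta W_\kappa}-\frac1{2\beta}\log(1+2\beta\kappa r^2).
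\]
\end{lemma}

\begin{proof}
Condition on $\g^{(0)}$ and consider the open set $U=\{\bp:L(x\g^{(0)}+r\bp)<\tau\}$. By (\ref{eq:primal}), $\xi<\tau$ exactly when $B\bu\in U$ for some unit $\bu$, so we may assume $U\ne\emptyset$. For $\bp\in U$, use the coordinates of $x\g^{(0)}+r\bp$ as the values of $z$ in (\ref{eq:W}). Taking the infimum over $\bp$ gives
\[
\sum_{i=1}^mW_{\kappa,i}\le\tau+\kappa r^2\dist(\g^{(1)},U)^2 .
\]
Apply Lemma \ref{lem:hit} with $\lambda=\beta\kappa r^2$ and average over $\g^{(0)}$. This bounds $\mP(\xi<\tau)$ by the right side of (\ref{eq:tail}). That side is continuous in $\tau$, so (\ref{eq:tail}) follows. For $\tau=nt$ it equals $\exp\big(-n\beta(\Psi(\beta,\kappa)-t)+o(n)\big)$.
\end{proof}

Letting $\beta\to0$ in $\Psi$, with dominated convergence, we obtain
\begin{equation}\label{eq:K}
\Psi^*\ge K:=\sup_{\kappa>0}\big(\alpha\,\mE W_\kappa-\kappa r^2\big).
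\end{equation}

\step{4}{Checking unique solvability} A bound at one pair $(c,x)$ does not by itself exclude solutions with other norms and overlaps. The following lemma supplies this step. Its second half is the usual sign-pattern argument, as in \cite{BCE06}.

\begin{lemma}\label{lem:unique}
If $c=1$ and $\Psi^*>0$, then $\alpha>1$, and for all large $n$ PR is almost surely uniquely solvable.
\end{lemma}

\begin{proof}
We have $x<1$, since $x=1$ gives $\Delta=0$ and $\Psi=0$. Polar coordinates give Craig's formula \cite{Cra91},
\[
T(s):=\mP(\zeta^2>s)=\frac2\pi\int_0^{\pi/2}e^{-s/(2\cos^2\omega)}d\omega\qquad(s\ge0),
\]
so $T(qs)\le T(s)^q$ for $0\le q\le1$ by Jensen's inequality. Now $\Delta=\min((a-v)^2,(a+v)^2)$, and $a\mp v$ are independent normals with variances $2(1\mp x)$. Therefore
\[
\mP(\Delta>r^2s)=T\big(\tfrac{1+x}2s\big)\,T\big(\tfrac{1-x}2s\big)\le T(s).
\]
So $W_\kappa\le\kappa\Delta$ is stochastically smaller than $\kappa r^2\zeta^2$, and $\Psi(\beta,\kappa)\le\frac{\alpha-1}{2\beta}\log(1+2\beta\kappa r^2)$. Hence $\alpha>1$, and $m\ge n+1$ for large $n$.

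A solution of (\ref{eq:pr}) satisfies $A\x=\Sigma\g^{(0)}$ for one of finitely many diagonal sign matrices $\Sigma$. If $\Sigma\ne\pm I$, then $\Sigma\g^{(0)}$ and $\g^{(0)}$ are almost surely linearly independent. As $m\ge n+1$, this remains true after appending the $n-1$ independent Gaussian columns of $B$. So $\Sigma\g^{(0)}$ is not in the range of $A$. If $\Sigma=\pm I$, then $\x=\pm\bar{\x}$, because $A$ is almost surely injective.
\end{proof}

\subsection{The random duality theorem}\label{sec:main}

\begin{theorem}[Theorem 1 of \cite{Sto25}]\label{thm:main}
Let $\alpha>0$, $c>0$ and $0\le x\le\sqrt c$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, $\mP(f_{rp}>\phi_0-\epsilon)\to1$, exponentially fast in $n$.
\item[(ii)] $\phi_0>0\ \Longrightarrow\ \mP(f_{rd}>0)\to1\ \Longrightarrow\ \mP(f_{rp}>0)\to1$.
\item[(iii)] If $c=1$ and $\phi_0>0$, then $\mP(\mbox{PR is uniquely solvable})=1$ for all large $n$.
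\end{enumerate}
\end{theorem}

\begin{proof}
Minimizing $(z\mp a)^2+\kappa(z-v)^2$ for each sign gives $W_\kappa=\frac{\kappa}{1+\kappa}\Delta$. By (\ref{eq:K}) and (\ref{eq:phi0}),
\[
\Psi^*\ge\sup_{\kappa>0}\Big(\alpha f_q+r^2-\frac{\alpha f_q}{1+\kappa}-(1+\kappa)r^2\Big)=\big(\sqrt{\alpha f_q}-r\big)_+^2=\phi_0 .
\]
So Lemma \ref{lem:tail} gives (i), and Lemma \ref{lem:unique} gives (iii). If $\phi_0>0$, both conclusions of (ii) follow from (\ref{eq:phi0}) and (i).

It remains to check that the second implication in (ii) holds even when $\phi_0=0$. If $r=0$, then $f_{rd}=f_{rp}$. If $r>0$, then $f_{rd}>0$ means $S:=L(\bv)-r^2\|\h\|^2>0$. By the central limit theorem, $\mP(S>0)\to1$ forces $\mE S/\sqrt n\to\infty$. In (\ref{eq:tail}) take $\tau=0$ and $\beta=s/\kappa$ with $s=n^{-1/2}$, and let $\kappa\to0$. This gives
\[
\mP(\xi=0)\le(1+2sr^2)^{d/2}\big(\mE e^{-s\Delta}\big)^m\le\exp\big(-s\,\mE S+\tfrac12ms^2\,\mE\Delta^2\big)\to0.\qedhere
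\]
\end{proof}

\noindent\emph{Relation to the printed statement.} In \cite{Sto25}, part (i) is printed without $\epsilon$. That version is false. At $c=x=1$ one has $f_{rp}=\phi_0=0$. It also fails with $r>0$. For $\alpha<1/2$, with probability tending to one, the unit vectors in $\bar{\x}+\ker A$ attain every overlap in $[0,1]$, so that $\xi(1,x)=0$. The form with $\epsilon$ is what Gordon's theorem yields. A strict gap between the primal value and a positive $\phi_0$ is described as expected in \cite[Section 3]{Sto25}, and we do not prove one.

The uniqueness claim is printed at the end of the chain in (ii). It refers to the criterion in \cite[Lemma 1]{Sto25}, which concerns $c=1$ and all $x\neq1$. Part (iii) needs $\phi_0>0$ at only one $x$. The condition $c=1$ cannot be dropped: for $\alpha=1/2$ and $c=x\to0$ one has $\phi_0\to1/2$, although $A$ has a nontrivial kernel.

\section{Lifted RDT}\label{sec:lift}

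Fix $\beta>0$, the parameter called $c_3$ in \cite{Sto25}. The \emph{partially lifted} random dual and its value are
\begin{align*}
\bar f_{rd}&=\min_{\|\bu\|=1,\,\z}\ \max_{\|\y\|=r_y}\phi(\bu,\z,\y)=\min_\z\big(L(\z)+r_y\|\z-\bv\|\big)-rr_y\|\h\|,\\
\bar\phi_0&=\sup_{\rho>0}\ \limsup_{n\to\infty}\frac1n\Big(\frac\beta2r^2r_y^2-\frac1\beta\log\mE e^{-\beta\bar f_{rd}}\Big),\qquad r_y=\rho\sqrt n .
\end{align*}
The scaling of $r_y$, and the expectation over all of $\g^{(0)},\g^{(1)},\h$, are those used to evaluate $\bar\phi_0$ in \cite[Section 3]{Sto25}. We only have to check that Lemma \ref{lem:tail} already reaches this value.

\begin{theorem}[Theorem 2 of \cite{Sto25}]\label{thm:lift}
For all $\beta,\epsilon>0$, $\mP(f_{rp}>\bar\phi_0-\epsilon)\to1$, exponentially fast in $n$. In particular, $\bar\phi_0>0$ implies $\mP(f_{rp}>0)\to1$. If $\bar\phi_0>0$ and $c=1$, then PR is almost surely uniquely solvable for all large $n$.
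\end{theorem}

\begin{proof}
By Lemmas \ref{lem:tail} and \ref{lem:unique}, it suffices to show $\bar\phi_0\le\Psi^*$. Fix $\rho,\kappa>0$ and put $s=\sqrt{1+2\beta\kappa r^2}$. The inequality $r_yt\le\kappa t^2+r_y^2/(4\kappa)$, which is the square root trick of \cite{Sto25}, gives
\[
\bar f_{rd}\le\sum_{i=1}^mW_{\kappa,i}+\frac{r_y^2}{4\kappa}-rr_y\|\h\| .
\]
The change of variables $\h\mapsto s\h$ and Jensen's inequality give
\[
\log\mE e^{\beta rr_y\|\h\|}=\log\mE\Big[s^de^{\beta rr_ys\|\h\|-(s^2-1)\|\h\|^2/2}\Big]\ge d\log s+\beta rr_ys\,\mE\|\h\|-\beta\kappa r^2d .
\]
The vector $\h$ is independent of the $W_{\kappa,i}$, and $\mE\|\h\|/\sqrt n\to1$. So the $\limsup$ in $\bar\phi_0$ is at most
\[
\Psi(\beta,\kappa)+\frac{\beta r^2\rho^2}2+\frac{\rho^2}{4\kappa}-r\rho s+\kappa r^2=\Psi(\beta,\kappa)+\frac{(\rho s-2\kappa r)^2}{4\kappa}.
\]
If $r>0$, then $\rho s-2\kappa r$ is positive for small $\kappa$ and negative for large $\kappa$, so the last term vanishes for some $\kappa$. If $r=0$, that term tends to zero as $\kappa\to\infty$.
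\end{proof}

\section{Squared magnitudes}\label{sec:sq}

We now use $\ell(a,z)=(a^2-z^2)^2$ in the definitions of $L$, $\xi$, the two duals and $W_\kappa$. The variable $\Delta$ keeps its meaning.

\begin{theorem}[Theorems 3 and 4 of \cite{Sto25}]
Theorems \ref{thm:main} and \ref{thm:lift} also hold for squared magnitudes.
\end{theorem}

\begin{proof}
Formulas (\ref{eq:dual}) and (\ref{eq:K}), Lemmas \ref{lem:tail} and \ref{lem:unique}, and Theorem \ref{thm:lift} use only that $\ell$ is continuous, nonnegative, and zero when $|z|=|a|$. The events $\{f_{rd}>0\}$ and $\{f_{rp}>0\}$ are the same for both losses. By (\ref{eq:dual}),
\[
nf_{rd}\ge\sum_{i=1}^mW_{\kappa,i}-\kappa r^2\|\h\|^2 .
\]
Hence $\liminf\mE f_{rd}\ge K\ge0$, and $K>0$ implies $\mP(f_{rd}>0)\to1$. It remains to prove $\limsup\mE f_{rd}\le K$, for then $\phi_0=K\le\Psi^*$.

If $r=0$, then $\mE f_{rd}=\frac mn\mE\ell(a,v)$, and $W_\kappa$ increases to $\ell(a,v)$ as $\kappa\to\infty$. This settles that case. If $r>0$, let
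\[
V(t)=\inf\big\{\alpha\,\mE\ell(a,Z):\ \alpha\,\mE(Z-v)^2\le t\big\},\qquad t\ge0,
\]
where $Z$ ranges over random variables jointly distributed with $(a,v)$. The function $V$ is finite and nonincreasing. It is convex, because one can choose at random between two candidates $Z$.

Take $Z$ admissible for some $t<r^2$. Independent copies of $Z$, one for each coordinate, form a vector that is feasible in (\ref{eq:dual}) with probability tending to one. On the complementary event use $\z=\bv$, which contributes $o(1)$ to $\mE f_{rd}$ by Cauchy--Schwarz. Since $V$ is continuous at $r^2$, we get $\limsup\mE f_{rd}\le V(r^2)$.

Let $-\kappa\le0$ be a subgradient of $V$ at $r^2$. Then every square integrable $Z$ satisfies
\[
V(r^2)\le\alpha\,\mE\big(\ell(a,Z)+\kappa(Z-v)^2\big)-\kappa r^2 .
\]
If $\kappa=0$, take $Z=a$. Otherwise take the smallest minimizer in (\ref{eq:W}), for which $(Z-v)^2\le\Delta$. In both cases $V(r^2)\le K$.
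\end{proof}

\section{Conclusion}

The four random duality bounds of \cite{Sto25} follow from the single estimate (\ref{eq:tail}), which has one factor for each row of $B$ and one for each column. The plain bound is its limit as $\beta\to0$, and the lifted bound corresponds to fixed $\beta$.

The proof is short because $\bu$ ranges over a full sphere, which can be built one angle at a time. It does not reprove Gordon's theorem for general index sets. Nor does it address the conclusions about descending algorithms that \cite{Sto25} draws from numerical plots of the bounds.

\end{document}
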